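\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}
\title{On the Rate-Pairs of the Cognitive Multiple Access Channel That Survive an Unknown Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask which boundary points of the capacity region of a discrete memoryless cognitive multiple access channel remain achievable when the uninformed transmitter suffers an unknown delay. Fix a set of at least two consecutive delays, for example $\{0,1\}$. We construct a one-parameter family of channels, on fixed finite alphabets, whose synchronous regions are bounded by an explicit strictly concave arc and by line segments. Every closed set of positions on the arc is exactly the surviving set of some channel in the family. Among channels with rational transition probabilities and a synchronous region of this form, the surviving sets are precisely the effectively closed sets. It follows that on fixed, sufficiently large alphabets it is undecidable whether the delay reduces the capacity region, or the sum capacity, although both can be computed to any accuracy. Further, there is a rational channel whose surviving set is a Cantor set, so that its capacity region has no finite-letter expression with finite auxiliary alphabets. The results hold for message cognition and for codeword cognition.
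\end{abstract}

\section{Introduction}
A cognitive radio which learns the message of another user in advance can help that user in two ways \cite{Devroye}. It can carry a part of the message, and it can fit its own signal to the signal of the other user. The first kind of help needs no common clock. The second apparently does, since a symbol which was chosen to suit one symbol of the other user may meet a different one in the channel. A designer would therefore like to know at which operating points exact synchronization can be given up at no cost.

The basic model for this question is the cognitive multiple access channel (CMAC), whose synchronous capacity region follows from the work of Slepian and Wolf \cite{SW}. Without cognition the effect of a delay is well understood. Cover, McEliece and Posner \cite{CMP} showed that a bounded delay costs nothing, and Hui and Humblet \cite{HH} showed that total asynchronism costs only the time-sharing operation. For correlated sources over Gaussian networks see \cite{Saffar}.

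Yemini, Somekh-Baruch and Leshem \cite{YSL} introduced the asynchronous CMAC (ACMAC), and a variant in which only the codeword of the uninformed user is known (ACC-MAC). They gave multi-letter expressions for the capacity regions, together with inner and outer bounds. They also presented two discrete channels for which the delay causes no loss. In both channels independent inputs are optimal, and one may guess that this is the general rule. For the sum capacity of a channel whose rows are linearly independent the guess is correct (Proposition~\ref{prop:rank}).

In this paper we show that in general there is no rule of this kind. We consider channels whose synchronous region has one fixed elementary shape, and we determine all the sets in which the asynchronous region can meet the curved part of its boundary. For real transition probabilities these are all the closed sets. For rational transition probabilities they are all the closed sets whose complement can be enumerated by a program. An uncertainty of a single symbol suffices. In particular, no algorithm decides whether such an uncertainty reduces the capacity region. The alphabets in our construction are large, and we do not try to minimize them.

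Undecidability has appeared in information theory before. Elkouss and P\'erez-Garc\'ia \cite{EPG} proved that the capacity of finite-state channels cannot be approximated by an algorithm (see also \cite{BSP}, and \cite{Majumdar} for feedback). Agarwal \cite{Agarwal} deduced from their result that a class of finite-letter characterizations fails for these channels. Networks are treated in \cite{LiNC,GaussNet}. The ACMAC has no state other than the delay, and its region \emph{can} be approximated, with an explicit error bound (Lemma~\ref{lem:approx}). Arguments which rest on inapproximability therefore do not apply to it. Our characterization is in the spirit of the theorem of Hochman and Meyerovitch \cite{HM} on entropies of multidimensional subshifts. The statement on finite-letter expressions uses o-minimality \cite{Wilkie}, which was applied to a different capacity problem in \cite{OneBit}.

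The proof has two main steps. A boundary point survives only if a certain output process is exactly i.i.d. We first show that producing an i.i.d.\ output from a finite-state constrained input, through a noisy channel, is a fractional matching problem which can encode a computation. We then impose the constraint by means of the delay. The delay only tells the channel \emph{which} symbols are neighbors, and not in which order they were sent, so we add a hidden clock whose reversal creates a correlation in the output.

Section~\ref{sec:defs} sets up the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:construction} describes the channels. Codeword cognition is treated in Section~\ref{sec:acc}, a small example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} contains closing remarks. The longer proofs are collected in the appendices.

\section{Notations, Definitions, and Assumptions}\label{sec:defs}
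All alphabets are finite, rates are nonnegative, logarithms are to base $2$, and $h$ is the binary entropy function. Vectors are written in boldface, and $\overline H$ denotes the entropy rate of a stationary process. Distances and balls in $\mathbb R^k$ refer to the maximum norm. A set $K\subseteq\mathbb R^k$ is \emph{effectively closed} if some program prints a list of open balls, with rational centers and radii, whose union is the complement of $K$. A channel is \emph{rational} if its transition probabilities are rational.

\subsection{The Channel Model}
We use the model of \cite{YSL}. The set of delays is $\cD=\{-d_{min},\ldots,d_{max}\}$, where $d_{min},d_{max}\geq0$, and $D=|\cD|$. Encoder 1 knows the message $M_1$, and encoder 2 knows both $M_1$ and $M_2$. Under the delay $d\in\cD$, which is fixed and unknown to the encoders, the outputs are drawn independently according to $W(y_i|x_{1,i-d},x_{2,i})$. The average probability of error must vanish for every $d\in\cD$. We denote the capacity region by $\cC_\cD(W)$, and write $\cC_0(W)$ when $\cD=\{0\}$. Clearly $\cC_\cD(W)\subseteq\cC_0(W)$.

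For $n\geq D$ let $J_n=\{d_{max}+1,\ldots,n-d_{min}\}$, let $\bX_1,\bX_2$ be inputs of length $n$, and let $\bY=(Y_i)_{i\in J_n}$. Let $\mathcal Q_n$ be the set of rate-pairs for which some p.m.f.\ of $(\bX_1,\bX_2)$ satisfies
\begin{equation}\label{eq:Qn}
R_1+R_2\leq\tfrac1nI_d(\bX_1,\bX_2;\bY),\qquad R_2\leq\tfrac1nI_d(\bX_2;\bY|\bX_1),\qquad\forall d\in\cD .
\end{equation}
The only coding theorem we need is \cite[Theorem 1]{YSL}:
\begin{equation}\label{eq:multi}
\cC_\cD(W)=\text{closure}\Big(\bigcup_{n\geq D}\mathcal Q_n\Big).
\end{equation}

\subsection{The Contact Set}
Let $\cI=[2/3,1]$ and $\phi(t)=t+h(t)$. The function $\phi$ is strictly increasing on $[0,2/3]$ and strictly decreasing on $\cI$. For $\kappa\geq0$ define
\begin{equation}\label{eq:B}
\mathcal B_\kappa=\bigcup_{t\in\cI}\big\{(R_1,R_2):\ R_2\leq1+t,\ \ R_1+R_2\leq\kappa+1+\phi(t)\big\}.
\end{equation}
Apart from the axes, the boundary of $\mathcal B_\kappa$ consists of a horizontal segment, a segment of slope $-1$, and the strictly concave arc
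\begin{equation}
r_\kappa(t)=\big(\kappa+h(t),\,1+t\big),\qquad t\in\cI .
\end{equation}
For a channel $W$ with $\cC_0(W)=\mathcal B_\kappa$ we define the \emph{contact set}
\begin{equation}
F_\cD(W)=\{t\in\cI:\ r_\kappa(t)\in\cC_\cD(W)\}.
\end{equation}
It lists the points of the arc which survive the delay.

\section{The Contact Sets of the ACMAC}\label{sec:main}
\subsection{Two Preliminary Results}
We first note that (\ref{eq:multi}) converges at a known speed. The argument is standard and is given in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:approx}
Let $(R_1,R_2)\in\cC_\cD(W)$ and $n\geq D$. Then some p.m.f.\ satisfies (\ref{eq:Qn}) with $\delta_n=\frac{D-1}{n}\log|\mathcal Y|$ added to both right-hand sides.
\end{lemma}

For $\cD=\{0\}$ this recovers the single-letter formula $\cC_0(W)=\mathcal Q_1$. In general, lowering both rates by $\delta_n$ (and stopping at zero) gives a point of $\mathcal Q_n$. Hence $\mathcal Q_n$ is within Hausdorff distance $\delta_n$ of $\cC_\cD(W)$. For rational $W$, a search over a fine grid of p.m.f.'s therefore approximates $\cC_\cD(W)$ to any prescribed accuracy.

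The next proposition, proved in Appendix~\ref{app:rank}, describes a case with a simple answer.

\begin{proposition}\label{prop:rank}
Let $D\geq2$, and assume that the $|\mathcal X_1||\mathcal X_2|$ vectors $W(\cdot|x_1,x_2)$ are linearly independent. Then the delay leaves the sum capacity unchanged if and only if the unique p.m.f.\ which maximizes $I(X_1,X_2;Y)$ is a product p.m.f.
\end{proposition}

\subsection{A Characterization of the Contact Sets}
In the rest of this section $\cD$ is fixed and $D\geq2$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $K\subseteq[0,1]\times\cI$ be effectively closed, and let $K_s=\{t:(s,t)\in K\}$. There exist a positive integer $N$ and two rational channels $W_0,W_1$ on common alphabets with the following properties. For every $s\in[0,1]$, put $W_s=(1-s)W_0+sW_1$ and $\kappa_s=\log N+\log(1+2^s)$. Then:
\begin{enumerate}
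\item[(a)] $\cC_0(W_s)=\mathcal B_{\kappa_s}$.
\item[(b)] $F_\cD(W_s)=K_s$.
\item[(c)] The regions $\cC_\cD(W_s)$ and $\cC_0(W_s)$ are equal if and only if $K_s=\cI$. Their sum capacities are equal if and only if $2/3\in K_s$.
\end{enumerate}
\end{theorem}

The channels are defined in Section~\ref{sec:construction} and analyzed in Appendix~\ref{app:main}. We can now list all the contact sets.

\begin{theorem}\label{thm:char}
Let $F\subseteq\cI$, and consider channels whose synchronous region is $\mathcal B_\kappa$ for some $\kappa$.
\begin{enumerate}
\item[(a)] $F$ is the contact set of such a channel if and only if it is closed. A single family $\{W_s\}_{s\in[0,1]}$ on fixed alphabets realizes all closed sets.
\item[(b)] $F$ is the contact set of such a channel with rational transition probabilities if and only if it is effectively closed.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
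(a) A contact set is closed because $\cC_\cD(W)$ is closed. For the other direction, enumerate the open intervals with rational endpoints as $I_1,I_2,\ldots$. Let $K$ consist of the pairs $(s,t)$ such that $s=\sum_k2a_k3^{-k}$ for some binary sequence $(a_k)$, and $t\in\cI\setminus\bigcup_{k:a_k=1}I_k$. Imposing these conditions for the first $n$ digits only gives a computable finite union of closed rational rectangles. The intersection of these unions over $n$ is $K$, so $K$ is effectively closed. Given a closed $F$, choose $a_k=1$ exactly when $I_k\cap F=\emptyset$. Then $K_s=F$, and Theorem~\ref{thm:main} applies.

(b) If $F$ is effectively closed, use Theorem~\ref{thm:main} with $K=[0,1]\times F$ and $s=0$. Conversely, let $W$ be rational. Then $\kappa$ is computable, since the synchronous sum capacity is $\kappa+1+\phi(2/3)$. By Lemma~\ref{lem:approx}, the distance from $r_\kappa(t)$ to $\cC_\cD(W)$ is a computable function of $t\in\cI$. Its zero set $F_\cD(W)$ is therefore effectively closed.
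\end{IEEEproof}

\subsection{Consequences}
\begin{corollary}\label{cor:undec}
There are fixed alphabets on which each of the following questions about a rational channel $W$ is undecidable, and in fact $\Pi^0_1$-complete:
\begin{enumerate}
\item Is $\cC_\cD(W)=\cC_0(W)$?
\item Do $\cC_\cD(W)$ and $\cC_0(W)$ have the same sum capacity?
\end{enumerate}
Further, there is a single rational channel with $\cC_0(W)=\mathcal B_\kappa$ for which no algorithm decides, given a rational $t\in\cI$, whether $r_\kappa(t)\in\cC_\cD(W)$.
\end{corollary}

\begin{IEEEproof}
Remove from $[0,1]$ the open interval with center $2^{-k}$ and radius $2^{-k-2}$ whenever the $k$-th Turing machine halts. The remaining set $E$ is effectively closed, and $2^{-k}\in E$ if and only if the $k$-th machine does not halt. Take $K=E\times\cI$. For the channel $W_{2^{-k}}$, both answers are positive if the machine does not halt, and both are negative if it does. On the other hand, a negative answer can always be certified by approximating the two regions well enough. For the last claim take $K=[0,1]\times\{(2+x)/3:x\in E\}$ and $s=0$.
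\end{IEEEproof}

By a \emph{finite-letter expression} we mean a description of a region by finitely many equalities and inequalities, combined by Boolean operations and quantifiers. The terms are polynomials, with real coefficients, in the rates and in the entries and entropies of finitely many p.m.f.'s on finite alphabets. The number of letters and the auxiliary alphabets may depend on the channel. Closures and convex hulls are also allowed.

\begin{corollary}\label{cor:letter}
There is a rational channel $W$ for which $\cC_\cD(W)$ has no finite-letter expression.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:char}, some rational $W$ has as its contact set the middle-thirds Cantor set of $\cI$. A finite-letter expression would make $\cC_\cD(W)$, and hence $F_\cD(W)$, definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$. By Wilkie's theorem \cite{Wilkie}, every subset of $\mathbb R$ which is definable in this structure is a finite union of points and intervals. The Cantor set is not such a union.
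\end{IEEEproof}

For this channel neither of the bounds in \cite[Theorems 2 and 3]{YSL} equals the capacity region, since the time-sharing alphabet can be bounded by Carath\'eodory's theorem. The corollary does not concern formulas with unbounded auxiliary alphabets, such as those of \cite{LiFO}.

\section{The Construction of the Channels}\label{sec:construction}
\subsection{Pair Graphs}
A \emph{pair graph} over an alphabet $\cZ$ is a finite directed graph $G$ in which every vertex $v$ is labeled by a two-element set $\ell(v)\subseteq\cZ$. The output of a walk $(V_j)_{j\in\mathbb Z}$ is obtained by drawing each $Z_j$ uniformly from $\ell(V_j)$, independently given the walk. We say that $G$ \emph{generates} a p.m.f.\ $\Pi$ if some stationary process of walks, not necessarily Markov, has an output which is i.i.d.\ with law $\Pi$.

Let $\Omega=\{0,1\}^2$, with letters $w=(\zeta,\xi)$. For $p=(p_1,p_2)\in[0,1]^2$, let $P_p$ be the law under which $\zeta$ and $\xi$ are independent with means $p_1$ and $p_2$. On an alphabet $\cZ=\Omega\times\mathcal A$, let $\Pi_p$ be the product of $P_p$ and the uniform law on $\mathcal A$.

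\begin{proposition}\label{prop:graph}
Let $K'\subseteq[0,1]^2$ be effectively closed. From a program for $K'$ one can compute an alphabet $\mathcal A$, with $|\mathcal A|\geq2$, and a pair graph $G$ over $\cZ=\Omega\times\mathcal A$, such that
\[
G\text{ generates }\Pi_p\quad\Longleftrightarrow\quad p\in K'.
\]
Moreover, $G$ has a bi-infinite walk, and every two-element subset of $\cZ$ labels some vertex.
\end{proposition}

Appendix~\ref{app:graph} contains the proof.

\begin{remark}
The map from $v$ to $Z$ is a point-to-point memoryless channel of capacity $\log|\cZ|-1$. Its constrained capacity (cf.\ \cite{HanMarcus}) is the maximum of $\overline H(Z)-1$ over stationary walks, which is attained by upper semicontinuity. The two are equal if and only if $G$ generates $\Pi_{(1/2,1/2)}$. Let $K'$ be empty if a given machine halts, and $[0,1]^2$ otherwise. We see that it is also undecidable whether a first-order input constraint reduces the capacity of a discrete memoryless channel.
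\end{remark}

\subsection{The Multiple Access Channel}
Let $\beta(s)=2^s/(1+2^s)$. For $x\in[0,1]$ we have
\begin{equation}\label{eq:gibbs}
h(x)+sx\leq\log(1+2^s),\quad\text{with equality if and only if }x=\beta(s).
\end{equation}
Given $K$ as in Theorem~\ref{thm:main}, put $K'=\{(\beta(s),t):(s,t)\in K\}$. This set is effectively closed, because $\beta$ and its inverse are computable. Let $G$ and $\mathcal A$ be given by Proposition~\ref{prop:graph}, and let $N=|\mathcal A|$.

A \emph{token} is a triple $a=(v,c,\sigma)$, where $v$ is a vertex of $G$, $c\in\mathbb Z_{2D}$ is a \emph{clock}, and $\sigma$ is a map from $\{-D+1,\ldots,D-1\}$ to $\{\pm1\}$. We call $\sigma(0)$ the \emph{sign} of the token. The other values of $\sigma$ record the signs of its neighbors. A token $(v',c',\sigma')$ \emph{follows} $(v,c,\sigma)$ if
\begin{equation}\label{eq:follow}
v\to v'\text{ in }G,\qquad c'=c+1,\qquad\sigma'(k)=\sigma(k+1)\ \text{ for }-D<k<D-1 .
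\end{equation}
A \emph{chain} is a nonempty sequence of at most $D$ tokens, each of which follows the previous one.

\textbf{Inputs:} A symbol $x_1$ consists of a token $(v,c,\sigma)$ and one data bit. A symbol $x_2$ consists of a chain and two data bits. The pair $(x_1,x_2)$ is \emph{compatible} if the token of $x_1$ occurs in the chain of $x_2$.

\textbf{Output:} The output of $W_s$ is $Y=(Z,T,U_1,U_2)$. It is drawn as follows, with fresh randomness in each step.
\begin{enumerate}
\item $Z$ is uniform on $\ell(v)$. Let $(\zeta,\xi)$ be its component in $\Omega$.
\item $T\in\{\pm1\}^{\mathbb Z_{2D}}$ is uniform subject to $T(c)=\sigma(0)$.
\item $U_1$ is the data bit of $x_1$ with probability $s\zeta$, and is an erasure otherwise.
\item $U_2$ is a string of $1+\xi$ bits. It consists of the first $1+\xi$ data bits of $x_2$ if the inputs are compatible, and it is uniform otherwise.
\end{enumerate}
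The transition probabilities are affine in $s$, and are rational for $s=0$ and $s=1$.

\section{The Contact Sets of the ACC-MAC}\label{sec:acc}
In the ACC-MAC, encoder 2 is given the codeword of user 1 instead of its message. The capacity region may then be strictly smaller \cite{YSL}, but this distinction is easily removed from our channels.

\begin{corollary}
Theorem~\ref{thm:main} remains true when both regions are those of codeword cognition. Hence so do the existence statements of Theorem~\ref{thm:char}, the undecidability statements of Corollary~\ref{cor:undec}, and Corollary~\ref{cor:letter}.
\end{corollary}

\begin{IEEEproof}
Append to $x_1$ a component with $|\mathcal Y|$ values which the channel ignores. The ACMAC regions do not change. Every achievable rate satisfies $R_1\leq\log|\mathcal Y|$, so user 1 can write its message in the new component. The codeword then determines the message, and the two models have the same region for every set of delays, including $\{0\}$.
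\end{IEEEproof}

\section{An Example - A Harmless Delay with Dependent Inputs}\label{sec:example}
The following channel shows, on a small scale, the role which user 2 plays in our construction. Let $\mathcal X_1=\mathcal X_2=\mathcal Y=\{1,\ldots,q\}$ with $q\geq3$. Let $Y=X_1$ if $X_1\neq X_2$, and let $Y$ be uniform otherwise. Then
\[
I(X_1,X_2;Y)=H(Y)-\Pr(X_1=X_2)\log q .
\]
The synchronous sum capacity is $\log q$. It requires a uniform $X_1$ which never equals $X_2$, so independent inputs do not attain it.

If $D<q$, user 2 can always send a letter outside $\{x_{1,i-d}:d\in\cD\}$, and the sum capacity remains $\log q$. Thus linear independence cannot be dropped from Proposition~\ref{prop:rank}. If $D\geq q$, the sum capacity is smaller. Indeed, otherwise Lemmas~\ref{lem:approx} and \ref{lem:stat} would give stationary inputs in which $(X_{1,i})$ is i.i.d.\ uniform and $X_{2,i}\neq X_{1,i-d}$ for all $d\in\cD$. This is impossible, since $D$ consecutive symbols of user 1 then contain all $q$ letters with positive probability.

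\section{Conclusion}\label{sec:conclusion}
We studied the boundary points of the CMAC which survive an unknown delay from a set of at least two consecutive values. For synchronous regions of the form (\ref{eq:B}), the only restriction on the surviving part of the arc is that it is closed, or effectively closed if the channel is rational. As a result, the loss caused by the delay can be approximated, but no algorithm tests whether it is zero. We do not know whether this can happen for small alphabets, for instance for binary inputs.

\appendix
\subsection{Auxiliary Lemmas}\label{app:aux}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:approx}]
The rate-pairs which satisfy the relaxed inequalities for some p.m.f.\ form a compact set. By (\ref{eq:multi}) we may therefore assume that $(R_1,R_2)\in\mathcal Q_k$ for some $k$. Concatenate $n$ independent copies of the corresponding inputs, and pad them with a fixed letter. For every $d$, the two mutual informations which involve all $kn$ outputs are at least $kn(R_1+R_2)$ and $knR_2$, respectively.

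Now cut the block into $k$ segments of length $n$, and keep in each segment only the outputs in the positions $J_n$. Each mutual information decreases by at most $k(D-1)\log|\mathcal Y|$. Given the inputs, the retained outputs of different segments are independent, and they depend only on the inputs of their own segment. Hence each mutual information is at most the sum of the corresponding quantities of the segments. Both quantities in (\ref{eq:Qn}) are concave in the joint input p.m.f. The average of the p.m.f.'s of the $k$ segments, which does not depend on $d$, has the required property.
\end{IEEEproof}

\begin{lemma}\label{lem:stat}
For each $n\geq D$ let random inputs of length $n$ be given, padded with a fixed letter, and let $i_n$ be independent of them and uniform on $J_n$. Along a subsequence, the laws of $(X_{1,i_n+j},X_{2,i_n+j})_{j\in\mathbb Z}$ converge weakly to a stationary law. Suppose that $O_i\in\mathcal O$ is obtained from $(X_{1,i-d},X_{2,i})$ through a memoryless channel. Then, along this subsequence,
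\[
\limsup\tfrac1nH\big((O_i)_{i\in J_n}\big)\leq\overline H(O),
\]
where the right-hand side refers to the stationary law.
\end{lemma}

\begin{IEEEproof}
A convergent subsequence exists by compactness. A shift changes the $n$-th law by at most $1/|J_n|$ in total variation, so the limit is stationary. Fix $k$. Subadditivity, averaged over the $k$ partitions of $\mathbb Z$ into intervals of length $k$, and then concavity give
\[
H\big((O_i)_{i\in J_n}\big)\leq\frac1k\sum_{i\in J_n}H(O_i^{i+k-1})+k\log|\mathcal O|\leq\frac{|J_n|}{k}H(O_{i_n}^{i_n+k-1})+k\log|\mathcal O| .
\]
Divide by $n$, let $n\to\infty$, and then let $k\to\infty$.
\end{IEEEproof}

We also use the fact that a stationary process with $\overline H(O)=H(O_0)$ is i.i.d.

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}
Let $C$ be the synchronous sum capacity. The optimal output law is unique, so by linear independence the optimal input law $P^*$ is unique. If $P^*$ is a product, i.i.d.\ inputs in (\ref{eq:Qn}) attain the sum-rate $C$ as $n\to\infty$.

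Conversely, suppose that $(C,0)\in\cC_\cD(W)$. Lemmas~\ref{lem:approx} and \ref{lem:stat} give stationary inputs such that, for every $d\in\cD$,
\[
C\leq\overline H(Y)-H(Y_0|X_{1,-d},X_{2,0})\leq I(X_{1,-d},X_{2,0};Y_0)\leq C .
\]
Hence $(X_{1,-d},X_{2,0})\sim P^*$ and the output is i.i.d. The tensor powers of $W$ also have linearly independent rows, so the pairs $(X_{1,i-d},X_{2,i})$ are i.i.d. Take $d'\in\cD$ with $d'\neq d$. The symbols $X_{1,-d'}$ and $X_{2,0}$ belong to different pairs and are thus independent. Their joint law is $P^*$, so $P^*$ is a product. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:graph}}\label{app:graph}
The proof has four parts. We express the condition $p\in K'$ by a sequence of tests, each test by a matching problem, each matching problem by a mixture problem for blocks of length $n$, and all the mixture problems by one graph.

\textit{Part I: The tests.}
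For $\bw\in\Omega^n$ let $\hat p(\bw)\in[0,1]^2$ be the average of its letters. Let $S_n$ be the set of words $\bw$ for which the program for $K'$ prints, within its first $n$ steps, a ball of center $p'$ and radius $\rho$ such that
\[
\|\hat p(\bw)-p'\|+n^{-1/2}\leq\rho .
\]
If $p\in K'$, every $\bw\in S_n$ satisfies $\|\hat p(\bw)-p\|\geq n^{-1/2}$. By Chebyshev's inequality each of the two coordinates deviates this much with probability at most $1/4$. If $p\notin K'$, then $p$ lies in one of the balls, and $P_p^n(S_n)\to1$ by the law of large numbers. Therefore
\begin{equation}\label{eq:test}
p\in K'\quad\Longleftrightarrow\quad P_p^n(S_n)\leq\tfrac12\ \text{ for all }n\geq1 .
\end{equation}

Membership in $S_n$ is decidable in space $O(n)$. Indeed, $n$ steps of the program use $O(n)$ space, and each ball is checked by a bounded number of arithmetic operations on integers of $O(n)$ digits. With a large enough work alphabet $\Gamma$, which is computable from the program, $n$ cells suffice.

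We use a machine of the following form. Cell $i\in\{1,\ldots,n\}$ holds a data letter $w_i\in\Omega$ and a work letter $\gamma_i\in\Gamma$. The head stands in a gap $k\in\{0,\ldots,n\}$, between the cells $k$ and $k+1$. It sees the adjacent cells and recognizes the ends of the tape. In one move it crosses an adjacent cell, may rewrite that cell, and changes its state. An ordinary Turing step takes at most three such moves. A configuration is written $\alpha=(q,k,\bw,\boldsymbol\gamma)$, where $q$ belongs to a finite set of states $\Sigma$.

There are two special states, $q_0$ and $q_h$. The \emph{initial} configurations are $\iota(\bw)=(q_0,0,\bw,\text{blank})$. The \emph{halting} configurations are those with the state $q_h$, and they have no moves. The machine acts as follows.
\begin{itemize}
\item \emph{Test:} From $\iota(\bw)$ it decides deterministically whether $\bw\in S_n$, without altering $\bw$ and without using the special states on the way. If $\bw\notin S_n$ it halts. If $\bw\in S_n$ it cleans the work tape and reaches $(q_0,n,\bw,\text{blank})$.
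\item \emph{Sweep:} In the state $q_0$ at a gap $k\geq1$, it moves to the gap $k-1$, stays in $q_0$, and replaces $w_k$ by an arbitrary letter.
\end{itemize}
Only the sweep is nondeterministic, and it leads to a new initial configuration.

\textit{Part II: The matching problem.}
Let $\mathcal T=\{*\}\cup\{q^-,q^+:q\in\Sigma\}$ be a set of \emph{tags}. A \emph{node} is a tuple
\[
u=(\bw,\boldsymbol\gamma,\boldsymbol\eta,\tau)\in\Omega^n\times\Gamma^n\times\{0,1\}^n\times\mathcal T .
\]
Its weight $\mu(u)$ is $P_p^n(\bw)$ if $\tau=*$, and $2P_p^n(\bw)$ otherwise. As in the usual treatment of vertex capacities in flow networks \cite{FF}, a configuration $\alpha=(q,k,\bw,\boldsymbol\gamma)$ is split into two nodes
\[
\alpha^\pm=(\bw,\boldsymbol\gamma,1^k0^{n-k},q^\pm).
\]
We write $P(\alpha)=P_p^n(\bw)$. Each word $\bw$ also has a source node $\bw^*=(\bw,\text{blank},0^n,*)$. The undirected graph $\mathcal H_n$ on the nodes has the following edges:
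\begin{itemize}
\item $\{\bw^*,\iota(\bw)^-\}$ for every word $\bw$;
\item $\{\alpha^-,\alpha^+\}$ for every configuration $\alpha$;
\item $\{\alpha^+,\tilde\alpha^-\}$ for every move $\alpha\to\tilde\alpha$;
\item a loop $\{\alpha^+\}$ for every halting $\alpha$;
\item a loop $\{u\}$ at every node which is not of the form $\bw^*$ or $\alpha^\pm$.
\end{itemize}
A \emph{fractional perfect matching} is a function $f\geq0$ on the edges such that $\sum_{e\ni u}f(e)=\mu(u)$ for every node $u$, where a loop is counted once. We claim that
\begin{equation}\label{eq:match}
\mathcal H_n\text{ has a fractional perfect matching}\quad\Longleftrightarrow\quad\pi\triangleq P_p^n(S_n)\leq\tfrac12 .
\end{equation}

Suppose that $f$ exists. Let $\mathcal R$ be the set of configurations which are reachable from initial ones, and let $\mathcal R_h$ be the set of its halting members. The set $\mathcal R_h$ contains exactly one configuration for each $\bw\notin S_n$, and its data word is $\bw$. Consider the source nodes together with the nodes $\alpha^+$ for $\alpha\in\mathcal R\setminus\mathcal R_h$. They have no loops, and all their neighbors lie in $\{\alpha^-:\alpha\in\mathcal R\}$. Comparing the total weights of the two sets gives
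\[
1+2\sum_{\alpha\in\mathcal R\setminus\mathcal R_h}P(\alpha)\leq2\sum_{\alpha\in\mathcal R}P(\alpha),
\]
that is, $1\leq2(1-\pi)$.

Suppose now that $\pi\leq1/2$. Run the machine from $\iota(\bw)$ with $\bw\sim P_p^n$, and draw the letters of every sweep independently from $P_p$. Divide the run into rounds, each of which begins at an initial configuration. Given that a round takes place, its starting word has the law $P_p^n$. Hence the expected number of rounds is $1/(1-\pi)\leq2$.

A round visits each configuration $\alpha$ at most once, because the test is deterministic and terminates, and the sweep moves in one direction. It does so with probability at most $P(\alpha)$. For a configuration of the test, the starting word must be the data word of $\alpha$. For a configuration of the sweep at the gap $k$, the first $k$ letters of the starting word and the $n-k$ new letters must spell that word. The expected number $\omega(\alpha)$ of visits to $\alpha$ in the whole run is therefore at most $2P(\alpha)$. Define
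\begin{align*}
f(\{\bw^*,\iota(\bw)^-\})&=P_p^n(\bw),\\
f(\{\alpha^-,\alpha^+\})&=2P(\alpha)-\omega(\alpha),\\
f(\{\alpha^+,\tilde\alpha^-\})&=\text{the expected number of moves }\alpha\to\tilde\alpha .
\end{align*}
Give the loop of a halting $\alpha$ the value $\omega(\alpha)$, and every other loop $\{u\}$ the value $\mu(u)$. Every visit to $\alpha$ is either the start of the run or the result of a move, and it is followed by a move unless $\alpha$ is halting. Thus the edges at $\alpha^-$ sum to $2P(\alpha)$, and so do the edges at $\alpha^+$. This proves (\ref{eq:match}).

\textit{Part III: The mixture problem.}
Let $m=4|\Sigma|+1$. Fix a map $\theta:\mathbb Z_m\to\mathcal T$ under which $*$ has one preimage and every other tag has two. Let
\[
\mathcal A=\Gamma\times\{0,1\}\times\mathbb Z_m\times\{0,1\}\times\{0,1\},
\]
and write a letter of $\cZ$ as $z=(w,\gamma,\eta,g,\epsilon,\lambda)$. The bit $\epsilon$ is a dummy, and $\lambda$ is a \emph{marker}. A \emph{block} is a word $\mathbf z\in\cZ^n$ whose markers spell $0^{n-1}1$. Its node is
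\[
\nu(\mathbf z)=\big(\bw,\boldsymbol\gamma,\boldsymbol\eta,\theta(g_1+\cdots+g_n)\big).
\]
Since the tag is stored as a sum, it can be changed from any position.

Let $\Lambda_n$ be the law $\Pi_p^n$ conditioned on the set of blocks, and let $\Upsilon_u$ be the uniform law on $\nu^{-1}(u)$. The law $\Lambda_n$ is constant on each fiber of $\nu$, and the mass of a fiber is proportional to $\mu(u)$. Hence
\begin{equation}\label{eq:fibers}
\Lambda_n=b_n\sum_u\mu(u)\Upsilon_u\qquad\text{for a constant }b_n>0 .
\end{equation}

A two-element subset of $\cZ$ is \emph{plain} if its letters differ only in $\epsilon$, and \emph{active} if they agree in $\epsilon$ and $\lambda$. In both cases it has a well-defined marker. A \emph{box} is a product $L_1\times\cdots\times L_n$ of plain or active pairs, with at most one active pair, whose markers spell $0^{n-1}1$. The map $\nu$ takes one or two values on a box, and it carries the uniform law on the box to the uniform law on these values. A box is \emph{admissible} in two cases: it has no active pair and its node carries a loop, or it has an active pair and its image consists of two distinct adjacent nodes. We claim that
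\begin{equation}\label{eq:mix}
\begin{gathered}
\Lambda_n\text{ is a mixture of uniform laws on admissible boxes}\\
\Longleftrightarrow\quad\mathcal H_n\text{ has a fractional perfect matching.}
\end{gathered}
\end{equation}

Given such a mixture, apply $\nu$ to it. This writes $b_n\mu$ as a nonnegative combination of uniform laws on edges, which gives a fractional perfect matching.

Conversely, given $f$, equation (\ref{eq:fibers}) reads $\Lambda_n=b_n\sum_ef(e)\sum_{u\in e}\Upsilon_u$, so it suffices to treat each edge. For a loop $\{u\}$, the fiber $\nu^{-1}(u)$ is a disjoint union of admissible boxes with no active pair.

Let $\{u,u'\}$ be any other edge, with tags $\tau$ and $\tau'$. A move alters only the cell which the head crosses. Therefore, for every kind of edge, there is a position $j$ such that $u$ and $u'$ have the same $(w_i,\gamma_i,\eta_i)$ for all $i\neq j$. Draw the following, independently and uniformly: $g_i\in\mathbb Z_m$ for $i\neq j$, a bit $\epsilon_j$, and residues $y\in\theta^{-1}(\tau)$ and $y'\in\theta^{-1}(\tau')$. Let $\lambda_1\cdots\lambda_n=0^{n-1}1$. For $i\neq j$ let $L_i$ be the plain pair determined by $(w_i,\gamma_i,\eta_i,g_i,\lambda_i)$. With $g=\sum_{i\neq j}g_i$, let
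\[
L_j=\big\{(w_j,\gamma_j,\eta_j,y-g,\epsilon_j,\lambda_j),\ (w_j',\gamma_j',\eta_j',y'-g,\epsilon_j,\lambda_j)\big\}.
\]
These two letters are distinct because $u\neq u'$, and the box is admissible. A uniform point of this random box has the law $\Upsilon_u$ given that the first letter of $L_j$ is chosen, and the law $\Upsilon_{u'}$ otherwise. Hence $\frac12(\Upsilon_u+\Upsilon_{u'})$ is a mixture of the required kind, and (\ref{eq:mix}) follows.

\textit{Part IV: The graph.}
The admissible boxes of all lengths, viewed as words $L_1\cdots L_n$, form a regular language which does not depend on $p$. To see this, fix an order on $\cZ$, so that a box spells a first and a second node, possibly equal. A finite automaton can check the markers and the number of active pairs. For each of the two nodes it can add the $g_i$ modulo $m$, check whether $\boldsymbol\eta$ has the form $1^k0^{n-k}$, check whether the work tape is blank, and remember the cells adjacent to the head. It can also remember the active pair and whether it is adjacent to the head, and on which side. These finitely many data determine admissibility.

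Take a deterministic automaton for this language, with initial state $\psi_0$ and transition function $\Delta$. The vertices of $G$ are the pairs $(\psi,L)$, where $\psi$ is a state and $L$ is plain or active, subject to the condition that $\Delta(\psi,L)$ is accepting if $L$ has marker $1$. The label of $(\psi,L)$ is $L$. There is an arc $(\psi,L)\to(\psi',L')$ if and only if
\[
\psi'=\begin{cases}\Delta(\psi,L)&\text{if }L\text{ has marker }0,\\ \psi_0&\text{if }L\text{ has marker }1.\end{cases}
\]
In any walk, the labels which come after a marker $1$, up to and including the next marker $1$, form an admissible box. Conversely, every bi-infinite concatenation of admissible boxes labels a unique walk. Such concatenations exist, since a node with $n=1$, $\eta_1=1$ and the tag $*$ carries a loop. Finally, we add an isolated vertex for every two-element subset of $\cZ$. This creates no new bi-infinite walks.

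Suppose that $G$ generates $\Pi_p$. The event that the markers at the times $0,\ldots,n$ spell $10^{n-1}1$ has positive probability and is determined by the walk. Given this event, $(Z_1,\ldots,Z_n)$ has the law $\Lambda_n$, and given the walk it is uniform on an admissible box. Since $n$ is arbitrary, (\ref{eq:mix}), (\ref{eq:match}) and (\ref{eq:test}) show that $p\in K'$.

Suppose that $p\in K'$. By the same equivalences, every $\Lambda_n$ is a mixture of uniform laws on admissible boxes. Draw i.i.d.\ uniform markers on $\mathbb Z$, and cut after every $1$. Fill each piece of length $n$, independently, with a box drawn according to the mixture for $\Lambda_n$. The resulting walk is stationary. Given the markers, its output consists of independent blocks with the laws $\Lambda_n$. This is also the conditional law of an i.i.d.\ $\Pi_p$ sequence given its markers. Hence $G$ generates $\Pi_p$. \hfill$\blacksquare$

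\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first show that the clock forces the tokens to be sent in order.

\begin{lemma}\label{lem:clock}
Let $D\geq2$, and let $(A_j)_{j\in\mathbb Z}$ be a stationary sequence of tokens such that, almost surely, every $D$ consecutive tokens occur in a common chain. Suppose that the outputs $T_j$ which they produce are i.i.d.\ uniform. Then, almost surely, either $A_{j+1}$ follows $A_j$ for all $j$, or $A_j$ follows $A_{j+1}$ for all $j$.
\end{lemma}

\begin{IEEEproof}
Suppose that $a'=(v',c',\sigma')$ stands $k$ places after $a=(v,c,\sigma)$ in a chain, where $|k|<D$. By (\ref{eq:follow}), $c'=c+k$ and $\sigma'(0)=\sigma(k)$. These values of $k$ are distinct modulo $2D$. Hence $a$ and $c'$ determine both $k$ and the sign of $a'$.

Let $c_j$ be the clock of $A_j$, and let $1\leq k\leq D$. Each of $A_0$ and $A_k$ shares a chain with $A_1$. Therefore, if $c_0=c_k$, the two tokens have the same sign. Given the tokens, $T_0$ and $T_k$ are independent, and the mean of $T_j$ is the sign of $A_j$ times the $c_j$-th unit vector. Thus
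\[
0=E\langle T_0,T_k\rangle=\Pr(c_0=c_k).
\]
So, almost surely, every $D+1$ consecutive clocks are distinct.

Call $\{x,\ldots,x+D-1\}\subset\mathbb Z_{2D}$ an interval, with first point $x$ and last point $x+D-1$. The set $E_j=\{c_j,\ldots,c_{j+D-1}\}$ consists of $D$ distinct clocks of one chain, so it is an interval. We obtain $E_{j+1}$ from $E_j$ by removing $c_j$ and adding $c_{j+D}\notin E_j$. The two intervals have exactly $D-1\geq1$ common points, so $E_{j+1}=E_j\pm1$.

If $E_{j+1}=E_j+1$, then $c_j$ is the first point of $E_j$ and $c_{j+D}$ is the last point of $E_{j+1}$. The next shift cannot be $-1$, for it would remove that last point and give $c_{j+1}=c_{j+D}$. By symmetry, a shift $-1$ cannot be followed by a shift $+1$. Hence all the shifts are equal.

If they are all $+1$, then $c_j$ is the first point of $E_j$ for every $j$, so $c_{j+1}=c_j+1$. Since $A_j$ and $A_{j+1}$ share a chain, $A_{j+1}$ follows $A_j$. The other case is symmetric.
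\end{IEEEproof}

We next bound the two quantities in (\ref{eq:Qn}). Fix $d$ and an input p.m.f. Let $\chi_i$ be the indicator that $(X_{1,i-d},X_{2,i})$ is compatible. All sums and output vectors below run over $i\in J_n$. From the definition of the channel,
\begin{align*}
H(\bZ,\bT|\bX_1,\bX_2)&=2D|J_n|,\\
H(\bU_1,\bU_2|\bZ,\bT)&\leq\sum_iE\big[h(s\zeta_i)+s\zeta_i+1+\xi_i\big],\\
H(\bU_1,\bU_2|\bZ,\bT,\bX_1,\bX_2)&=\sum_iE\big[h(s\zeta_i)+(1+\xi_i)(1-\chi_i)\big].
\end{align*}
Therefore
\begin{equation}\label{eq:sum}
I_d(\bX_1,\bX_2;\bY)\leq H(\bZ,\bT)-2D|J_n|+\sum_iE\big[s\zeta_i+(1+\xi_i)\chi_i\big].
\end{equation}
Given $\bX_1$, the triple $(\bZ,\bT,\bU_1)$ is independent of $\bX_2$. Hence, in the same way,
\begin{equation}\label{eq:two}
I_d(\bX_2;\bY|\bX_1)=I_d(\bX_2;\bU_2|\bX_1,\bZ,\bT,\bU_1)\leq\sum_iE\big[(1+\xi_i)\chi_i\big].
\end{equation}
Both (\ref{eq:sum}) and (\ref{eq:two}) are equalities when the data bits are i.i.d.\ uniform and independent of the tokens and chains. Finally, if $\zeta$ and $\xi$ have the means $p_1$ and $p_2$, then for a single letter
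\begin{equation}\label{eq:ent}
H(Z,T)\leq h(p_1)+h(p_2)+\log N+2D,
\end{equation}
with equality if and only if $Z\sim\Pi_p$ and $T$ is uniform and independent of $Z$.

\begin{IEEEproof}[The synchronous region]
We use the single-letter formula for $\cC_0$. By (\ref{eq:gibbs}) and (\ref{eq:sum})--(\ref{eq:ent}), applied to one letter, every input p.m.f.\ gives $R_2\leq1+p_2$ and $R_1+R_2\leq\kappa_s+1+\phi(p_2)$. A value $p_2<2/3$ is dominated by $2/3$, so $\cC_0(W_s)\subseteq\mathcal B_{\kappa_s}$.

For the reverse inclusion fix $t\in\cI$ and let $p=(\beta(s),t)$. Draw $w\sim P_p$ and a uniform two-element subset of $\{w\}\times\mathcal A$. Let user 1 send a token whose vertex has this label and whose sign is uniform and independent of it. Let user 2 send the chain which consists of this token alone, and let the data bits be independent and uniform. All the bounds are then equalities. This proves (a).
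\end{IEEEproof}

\begin{IEEEproof}[Achievability]
Let $(s,t)\in K$ and $p=(\beta(s),t)$. By Proposition~\ref{prop:graph}, some stationary walk $(V_j)$ has an i.i.d.\ $\Pi_p$ output. Let $(B_j)$ be i.i.d.\ uniform signs, independent of the walk, and define
\[
A_j=(V_j,\ j\bmod2D,\ \sigma_j),\qquad\sigma_j(k)=B_{j+k}.
\]
Each $A_{j+1}$ follows $A_j$. At time $i$, user 1 uses the token $A_i$, and user 2 uses the chain $(A_{i-d_{max}},\ldots,A_{i+d_{min}})$. The data bits are i.i.d.\ uniform and independent of everything else.

Under every $d\in\cD$ all the input pairs are compatible. The pairs $(Z_i,T_i)$ are i.i.d.\ and attain equality in (\ref{eq:ent}). By the equality cases of (\ref{eq:gibbs}), (\ref{eq:sum}) and (\ref{eq:two}),
\[
I_d(\bX_1,\bX_2;\bY)=|J_n|\big(\kappa_s+1+\phi(t)\big),\qquad I_d(\bX_2;\bY|\bX_1)=|J_n|(1+t).
\]
Since $|J_n|/n\to1$, equation (\ref{eq:multi}) shows that $\cC_\cD(W_s)$ contains the whole set indexed by $t$ in (\ref{eq:B}). In particular, it contains $r_{\kappa_s}(t)$.
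\end{IEEEproof}

\begin{IEEEproof}[Converse]
Let $t\in\cI$ and $r_{\kappa_s}(t)\in\cC_\cD(W_s)$. Take the input p.m.f.'s of Lemma~\ref{lem:approx}, and pass to the stationary limit of Lemma~\ref{lem:stat}. In this limit the law of the process $(Z_i,T_i)$ does not depend on $d$. Let $p_1$ and $p_2$ be the means of $\zeta$ and $\xi$, and let $\varepsilon_d$ be the probability that the inputs are incompatible under the delay $d$.

Inequality (\ref{eq:two}) gives $p_2\geq t$, and hence $\phi(p_2)\leq\phi(t)$, with equality only if $p_2=t$. Note that $(1+\xi)\chi\leq1+\xi-(1-\chi)$. Thus (\ref{eq:sum}), (\ref{eq:ent}) and (\ref{eq:gibbs}) give, for every $d\in\cD$,
\begin{align}
\kappa_s+1+\phi(t)&\leq\overline H(Z,T)-2D+sp_1+1+p_2-\varepsilon_d\nonumber\\
&\leq\log N+h(p_1)+sp_1+1+\phi(p_2)-\varepsilon_d\nonumber\\
&\leq\kappa_s+1+\phi(t)-\varepsilon_d .\label{eq:chain}
\end{align}
So $\varepsilon_d=0$ and equality holds throughout. It follows that $p=(\beta(s),t)$, that $(Z_i)$ is i.i.d.\ $\Pi_p$, and that $(T_i)$ is i.i.d.\ uniform.

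Let $A_j$ be the token of $X_{1,j}$. Since $\varepsilon_d=0$ for all $d$, the $D$ consecutive tokens $A_{i-d}$, $d\in\cD$, almost surely occur in the chain of $X_{2,i}$. By Lemma~\ref{lem:clock}, the vertices of the tokens almost surely form either a walk of $G$ or a reversed walk.

The two alternatives of Lemma~\ref{lem:clock} are shift-invariant events which are determined by the tokens. Condition on one which has positive probability. This preserves stationarity and the conditional law of $(Z_i)$ given the tokens. The new law of $(Z_i)$ is stationary and absolutely continuous with respect to the ergodic law $\Pi_p^{\mathbb Z}$, so it equals $\Pi_p^{\mathbb Z}$. After reversing time if necessary, we obtain a stationary walk whose output is i.i.d.\ $\Pi_p$. By Proposition~\ref{prop:graph}, $p\in K'$, that is, $(s,t)\in K$.
\end{IEEEproof}

The last two parts prove (b). If $K_s=\cI$, the achievability part gives all of $\mathcal B_{\kappa_s}$. Otherwise a point of the arc is lost, by (b). This proves the first statement of (c).

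The synchronous sum capacity is $\kappa_s+1+\phi(2/3)$, and it is attained in $\cC_\cD(W_s)$ if $2/3\in K_s$. Conversely, suppose that some pair in $\cC_\cD(W_s)$ has this sum-rate. The converse used the rate $R_2$ only to obtain $\phi(p_2)\leq\phi(t)$, with equality only if $p_2=t$. For $t=2/3$ this holds for every $p_2$. Hence (\ref{eq:chain}) and the rest of the argument apply, and $2/3\in K_s$. \hfill$\blacksquare$

\end{document}
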